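# Optimal Conditional Service Levels for the Feature-based Newsvendor without Choosing a Pooling Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** A misspecified demand model can be corrected by calibrating it on nearby contexts. Cao (2024) bounds the conditional service-level error of this correction for a given pooling region, but the best region depends on unknown gap and margin functions. We propose ring calibration, which needs neither a region nor these functions. For arbitrary gap and margin functions, it competes with all pooling radii at once. For linear margins, we determine its worst-case error, including the leading constant, for every subadditive gap function and every arrangement of contexts distinct from the target. No rule that remains root-$n$ accurate under a constant bias has a smaller leading term, even if it exploits cancellation between overstocking and understocking. For regular context distributions, a conformalized version attains the same constant and has distribution-free marginal coverage. We also find the exact worst case of calibration on a fixed pool.

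## 1. Introduction

A retailer who orders for tomorrow usually knows something about tomorrow, such as the weather forecast or the day of the week. The cost-minimizing order is the $\alpha$-quantile of demand given these features. A fitted model misses this quantile by an amount that changes from one context to another.

Cao (2024) corrects the model with a conformal quantile of its residuals in a ball around the current context $x$. If the ball contains $k$ calibration points, the main result of that paper (Theorem 3) states that, for every $\Delta>0$,

$$
\big|\mathbb P(Y\le \text{order}\mid X=x)-\alpha\big|\le \bar h(\Delta+\kappa)+\exp\big(-2k\,\underline h(\Delta)^2\big). \tag{1}
$$

Here $\kappa$ bounds the variation of the model's bias over the ball, and $\underline h,\bar h$ bound the demand mass near the quantile. The noise distribution may otherwise change arbitrarily with the context.

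Two questions remain. First, can a decision maker who does not know $\kappa$, $\underline h$ or $\bar h$ do as well as the best ball? Second, what is the smallest error that such a decision maker can guarantee?

For the first question, we divide the neighbors of $x$ into concentric rings and test whether a candidate order is too high or too low. When the tests disagree, nearer data overrule farther data. Only counts of residuals are used, so no density has to be estimated.

For the second question, suppose that the demand density near the quantile lies between $c_2$ and $c_1$. Let $\kappa_i$ bound the difference in bias between $x$ and the $i$th of $n$ calibration contexts. The optimal error is $c_1\Delta_*$ to first order, where $\Delta_*$ solves

$$
c_2^2\sum_{i=1}^n(\Delta-\kappa_i)_+^2=\alpha(1-\alpha)\log(e+n\Delta^2). \tag{2}
$$

### 1.1. Our Contributions

(I) *Fixed pools.* We replace (1) by the best possible bound in terms of the same quantities (Theorem 1).

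(II) *Calibration without a pooling region.* Under the assumptions of (1), ring calibration satisfies a finite-sample bound for all radii and ring divisions simultaneously (Theorem 2 and Corollary 1).

(III) *The optimal error.* Under linear margins, we prove upper and lower bounds with the same leading term $c_1\Delta_*$ (Theorems 3 and 4). They require no Hölder condition and no density for the contexts.

(IV) *Marginal validity.* Local pooling gives up the distribution-free guarantee of conformal prediction. We restore it, at no first-order cost for regular context distributions (Theorems 5 and 6).

## 2. Literature Review

*Data-driven Newsvendor.* Ban and Rudin (2019) study empirical risk minimization and kernel weighting with features. Besbes et al. (2023) compute the worst-case regret of weighted empirical policies. Our model and error criterion are those of Cao (2024), who also suggests weighting concentric rings, without a guarantee.

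*Conformal Prediction.* Informative conditional coverage is impossible without assumptions (Barber et al. 2021). Guan (2023) and Hore and Barber (2025) localize calibration while keeping marginal coverage.

For the latter method with bandwidth $h$ in $\mathbb R^d$, Min et al. (2026) bound the left side of (1) at order $h+\sqrt{\log n/(nh^d)}$. They also study selection among candidate procedures. For $\beta$-Hölder conditional score distributions, Conrad et al. (2026) obtain a locally uniform, high-probability bound of order $h^\beta+\sqrt{\log(1/\delta)/(nh^d)}$. Bugni et al. (2026) treat nearest-neighbor calibration.

These bounds concern a given bandwidth or neighbor count. With known smoothness, tuning can save a logarithmic factor relative to (2). We show that this factor is unavoidable with unknown smoothness, and we identify the leading constant. We know of no earlier result that does so for conditional coverage.

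*Adaptive Estimation.* The logarithmic price of pointwise adaptation is due to Lepski (1990); see also Brown and Low (1996). Lepski and Spokoiny (1997) and Klemelä and Tsybakov (2001) find sharp constants over scales of smoothness classes in Gaussian white noise, and the Hölder case of (2) is an analogue of their results. Reiß et al. (2009), Spokoiny et al. (2013), and Chichignoud and Lederer (2014) develop adaptive robust or quantile regression without sharp minimax constants. The first of these also tests on rings.

Our algorithm draws on the intersection of confidence intervals (Goldenshluger and Nemirovski 1997), scale-dependent thresholds (Dümbgen and Spokoiny 2001), and classification by the first significant neighborhood (Balsubramani et al. 2019). The conformalization uses symmetric model selection, as in Liang et al. (2024).

Our setting raises two further difficulties. The optimal weights depend on an arbitrary unknown function and on unknown noise. Moreover, the error in (1) is signed before it is averaged, so a lower bound for estimation does not determine its constant. We handle the first by penalized ring likelihoods and the second by comparing three models.

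## 3. Model

This section states the problem and settles the case of a pool chosen in advance. All proofs are in the appendices.

### 3.1. Problem Setup

Contexts lie in a metric space $(\mathcal X,\xi)$. Let $\alpha\in(0,1)$ be the critical ratio, let $\sigma^2=\alpha(1-\alpha)$, and let $q^*_\alpha(z)$ be the $\alpha$-quantile of demand $Y$ given $X=z$.

A predictor $\hat q_\alpha$ has been trained on separate data and is held fixed, as in the global-training scheme of Cao (2024). Define the score, the bias, and the conditional score distribution by

$$
s=Y-\hat q_\alpha(X),\qquad b=q_\alpha^*-\hat q_\alpha,\qquad G_z(t)=\mathbb P(s\le t\mid X=z).
$$

We observe $n$ i.i.d. calibration pairs $(X_i,s_i)$ and must order for a context $x$. Label the pairs by increasing distance from $x$, breaking ties by their original indices, and put $\theta=b(x)$. Unless stated otherwise, probabilities are conditional on $X_1,\dots,X_n$.

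A *rule* is a real-valued, possibly randomized function $T$ of the calibration data. It orders $\hat q_\alpha(x)+T$ and realizes the service level $G_x(T)$. The left side of (1) is

$$
|\mathbb E G_x(T)-\alpha|\le \mathbb E|G_x(T)-\alpha|.
$$

Our sharp upper bounds hold for the larger quantity, and our lower bounds hold for the smaller one. The next two assumptions are from Cao (2024).

**Assumption 1 (Gap Function).** For a nondecreasing $\kappa:[0,\infty)\to[0,\infty)$, we have $|b(z)-b(z')|\le\kappa(\xi(z,z'))$ for all $z,z'$.

**Assumption 2 (Margin Condition).** For all $z$ and $u\ge0$, both $G_z(b(z)+u)-\alpha$ and $\alpha-G_z(b(z)-u)$ lie in $[\underline h(u),\bar h(u)]$. The functions $\underline h,\bar h$ are nondecreasing and vanish at zero. We take them to be continuous.

Write $\kappa_i=\kappa(\xi(X_i,x))$. For given margins, let $\mathcal P(\kappa)$ be the set of models $(G_z)_{z\in\mathcal X}$ satisfying both assumptions, and let

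$$
\operatorname{Err}(T,\kappa)=\sup_{\mathcal P(\kappa)}|\mathbb EG_x(T)-\alpha|.
$$

The class $\mathcal P(0)$ consists of the models with constant bias. The margins are *linear* if

$$
\underline h(u)=c_2\min(u,u_0),\qquad \bar h(u)=c_1u,\qquad 0<c_2\le c_1,\quad u_0>0.
$$

This covers all demand densities that are at most $c_1$, and at least $c_2$ within $u_0$ of the quantile. Linear margins are *strict* if $c_2<c_1$ and $c_2u_0<\min(\alpha,1-\alpha)$. Constants $C$ depend only on $\alpha,c_1,c_2,u_0$, and on $\varepsilon$ where it appears.

### 3.2. Preliminary: Calibration on a Fixed Pool

Cao's rule with $k$ neighbors, denoted $T_k$, is the $r$th smallest of $s_1,\dots,s_k$, where $r=\min\{k,\lceil\alpha(k+1)\rceil\}$.

Assumption 2 says that $F^-\le G_z(b(z)+\cdot)\le F^+$, where for $u\ge0$,

$$
\begin{aligned}
F^+(u)&=\min\{1,\alpha+\bar h(u)\},& F^+(-u)&=\alpha-\underline h(u),\\
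F^-(u)&=\alpha+\underline h(u),& F^-(-u)&=\max\{0,\alpha-\bar h(u)\}.
\end{aligned}
$$

Necessarily $F^+(\infty)=1$ and $F^-(-\infty)=0$. Let $Q^\pm(v)=\inf\{u:F^\pm(u)\ge v\}\in[-\infty,\infty]$.

**Theorem 1 (Exact Worst Case of a Fixed Pool).** *Suppose Assumptions 1 and 2 hold, and let $V\sim\mathrm{Beta}(r,k+1-r)$. Then*

$$
\mathbb EF^-\big(Q^+(V)-\kappa_k\big)\le \mathbb EG_x(T_k)\le \mathbb EF^+\big(Q^-(V)+\kappa_k\big).
$$

*If $\kappa$ is constant on $(0,\infty)$ and no $X_i$ equals $x$, these bounds are the infimum and supremum over $\mathcal P(\kappa)$. Under linear margins, $\mathbb E|G_x(T_k)-\alpha|\le c_1\kappa_k+Ck^{-1/2}$.*

No bound for $T_k$ that depends only on $(k,\kappa_k,\underline h,\bar h)$ can be tighter. Under linear margins, the theorem removes the factor $\sqrt{\log k}$ that results from optimizing (1). Choosing $k$ still requires knowledge of $\kappa$.

## 4. Contextual Quantile Prediction with Ring Calibration

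We now define a rule that has no pooling radius, and we give its guarantees for general margins.

### 4.1. Algorithm

For each *level* $j=2,\dots,2+\lfloor\log n\rfloor$, define the grid

$$
\mathcal G_j=\{\lceil n(1+1/j)^{-i}\rceil:0\le i<j^2\}.
$$

A *ring system* $\mathcal R$ consists of a level $j$ and points $k_1<\dots<k_m$ of $\mathcal G_j$. Its *size* is $k_m$. With $k_0=0$, ring $l$ contains the $n_l=k_l-k_{l-1}$ observations with $k_{l-1}<i\le k_l$.

Let $\hat p_l(t)$ be the fraction of scores in ring $l$ that are at most $t$. Let $\mathrm{kl}(p,q)$ be the Kullback–Leibler divergence between Bernoulli distributions. The evidence that the correction $t$ is too high, or too low, is

$$
W^+_{\mathcal R}(t)=\sum_{l=1}^m n_l\,\mathrm{kl}(\hat p_l(t)\vee\alpha,\alpha),\qquad
W^-_{\mathcal R}(t)=\sum_{l=1}^m n_l\,\mathrm{kl}(\hat p_l(t)\wedge\alpha,\alpha).
$$

Given budgets $\delta_j\in(0,1]$, the system raises a *high alarm* at $t$ if $W^+_{\mathcal R}(t)\ge\Lambda_{\mathcal R}$, and a *low alarm* if $W^-_{\mathcal R}(t)\ge\Lambda_{\mathcal R}$, where

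$$
\Lambda_{\mathcal R}=\frac{j}{j-1}\Big\{\log\frac1{\delta_j}+m\log(3j^3)\Big\}.
$$

The *default budgets* are $\delta_j=j^{-2}e^{-j/2}$.

Both statistics are monotone, right-continuous step functions. Hence the values of $t$ at which some system of size $k$ raises a high alarm form an interval $[U_k,\infty)$. The low alarms form an interval $(-\infty,L_k)$. Either interval may be empty.

**Algorithm 1 (Ring Calibration).**

1. Start from $T=0$, or from any other real value, which may depend on the data.
2. For $k\in\bigcup_j\mathcal G_j$ in decreasing order, set $T\leftarrow\min\{U_k,\max\{L_k,T\}\}$.
3. Order $\hat q_\alpha(x)+T$.

Evidence and penalties are additive over rings, so the best system of a given level and size is a longest path through at most $j^2$ grid points. Bisection over the scores then gives $L_k$ and $U_k$. One order takes $n\,\mathrm{polylog}(n)$ operations.

### 4.2. Statistical Guarantees

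Define the function that will bound the probability of a wrong alarm:

$$
f(\mu)=\sum_j\delta_j\exp(-ne^{-j}\mu^2/j).
$$

**Theorem 2 (Performance of Ring Calibration).** *Suppose Assumptions 1 and 2 hold. For any ring system $\mathcal R$ and any $u>\kappa_{k_m}$, set*

$$
\mu_l=\underline h(u-\kappa_{k_l}),\qquad I=\sum_{l=1}^m\frac{n_l\mu_l^2}{2\min\{1/4,\ \sigma^2+\mu_l\}},
$$

$$
\phi(u,\mathcal R)=f(\mu_m)+\exp\Big(-\big(\sqrt I-\sqrt{\Lambda_{\mathcal R}}\big)_+^2\Big).
$$

*Then each of the events $\{T>\theta+u\}$ and $\{T\le\theta-u\}$ has probability at most $\phi(u,\mathcal R)$. Consequently,*

$$
|\mathbb EG_x(T)-\alpha|\le\inf_{u,\mathcal R}\big\{\bar h(u)+\phi(u,\mathcal R)\big\}.
$$

The theorem also controls the realized decision. With probability at least $1-2\phi(u,\mathcal R)$, the service level is within $\bar h(u)$ of $\alpha$. On the same event, the excess pinball loss $\int_\theta^T(G_x(t)-\alpha)\,dt$ is at most $u\bar h(u)$.

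Systems with one ring give a direct comparison with (1).

**Corollary 1.** *Under the same assumptions, let $\delta\in(0,1)$, $\delta_j=\delta/j^2$, and $j_k=2+\lfloor\log(n/k)\rfloor$. Then*

$$
|\mathbb EG_x(T)-\alpha|\le\delta+\inf\Big\{\bar h(\Delta+\kappa_k):\ 1\le k\le n,\ \ k\,\underline h(\Delta)^2\ge6\log(3j_k^5/\delta)\Big\}.
$$

Bound (1) has this form for one prespecified $k$, with the condition $k\underline h(\Delta)^2\ge\frac12\log(1/\delta)$. Competing with every $k$ therefore costs a constant factor and an iterated logarithm in that condition.

## 5. Quality vs. Quantity: The Optimal Balance

From now on we use the default budgets, so the algorithm has no tuning parameter.

### 5.1. Matching Bounds

Equation (2) has a unique positive root $\Delta_*$. Indeed, after division by $\Delta^2$, its left side is nondecreasing with limit $nc_2^2$, and its right side decreases strictly from $\infty$ to $0$.

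**Theorem 3 (Upper Bound).** *Suppose Assumptions 1 and 2 hold with linear margins. For every $\varepsilon>0$, ring calibration satisfies*

$$
\mathbb E|G_x(T)-\alpha|\le(1+\varepsilon)c_1\Delta_*+C\big(n^{-1/2}+\Delta_*^2\big). \tag{3}
$$

The constant $C$ does not depend on the gap function, the contexts, or the dimension. For $\kappa=0$, the bound is $O(n^{-1/2})$.

The next theorem shows that the leading term cannot be reduced without giving up this accuracy under a constant bias. It applies even to rules that know the margins and know that the gap function is either $0$ or $\kappa$.

**Theorem 4 (Lower Bound).** *Suppose the margins are strict linear, $\kappa$ is subadditive with $\kappa(0)=0$, and no $X_i$ equals $x$. Let $\varepsilon\in(0,1)$ and $K\ge1$. Every rule $T$ with $\operatorname{Err}(T,0)\le Kn^{-1/2}$ satisfies*

$$
\operatorname{Err}(T,\kappa)\ge(1-\varepsilon)c_1\Delta_*-C\big(K^Cn^{-1/2}+\Delta_*^2\big).
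$$

Every modulus of continuity on a convex subset of $\mathbb R^d$ is subadditive. For bounded $K$, the two bounds agree to first order whenever $\Delta_*\to0$ and $\sqrt n\,\Delta_*\to\infty$.

Equation (2) thus gives the exchange rate between data quality and data quantity: at accuracy $\Delta$, an observation with gap $\kappa_i$ is worth $(\Delta-\kappa_i)_+^2$.

The upper bound extends to the type of smoothness assumed by Conrad et al. (2026), with no density conditions.

**Corollary 2.** *In place of Assumptions 1 and 2, suppose that $G_x$ is continuous and $\sup_t|G_z(t)-G_x(t)|\le\kappa(\xi(z,x))$ for all $z$, with $\kappa$ nondecreasing. Then (3) holds with $c_1=c_2=1$.*

### 5.2. Restoring Marginal Validity

One more conformal shift would restore marginal coverage. However, the shift could be as large as the average error over contexts, which would spoil the constant. We avoid this by letting the size of the shift determine how far the pool may extend.

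For each power of two $N\le n$, let $T^{(N)}(z)$ be the output of Algorithm 1 at context $z$ when it starts from $T_N(z)$ and uses only the steps $k\le N$.

Take an independent hold-out sample of size $n'$. Assume $3\le n'\le n$ and $2\le r'\le n'$, where $r'=\lceil\alpha(n'+1)\rceil$. Let $e^N_{(1)}\le\dots\le e^N_{(n')}$ be the hold-out residuals $s-T^{(N)}(X)$. Define

$$
B=\min_N\Big\{N^{-1/2}+\max\big(|e^N_{(r'-1)}|,|e^N_{(r')}|\big)\Big\},\qquad
\tilde T(z)=B+\max_{N:\,N^{-1/2}\le B}T^{(N)}(z).
$$

Let $\kappa_N(z)$ be the gap between $z$ and its $N$th nearest calibration context, and put

$$
\rho=\min_N\big\{\mathbb E_X\min(1,\kappa_N(X))+N^{-1/2}\big\}.
$$

Up to a constant, $\rho$ is the bound of Theorem 1 for the best fixed pool, averaged over a new context $X$.

**Theorem 5 (Conformalized Ring Calibration).**

(I) *For every distribution of $(X,Y)$, a new pair satisfies $\mathbb P\big(Y\le\hat q_\alpha(X)+\tilde T(X)\big)\ge\alpha$.*

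(II) *Under the assumptions of Theorem 3,*

$$
\mathbb E|G_x(\tilde T(x))-\alpha|\le(1+\varepsilon)c_1\Delta_*+C\Big(\Delta_*^2+\rho\sqrt{\log\log n}+\sqrt{(\log n)/n'}\Big).
$$

### 5.3. The Big-Data Regime

In this subsection, expectations also average over the calibration contexts. Suppose that, for positive constants $A,A',\nu$,

$$
\mathbb P\big(\kappa(\xi(X,x))\le u\big)\sim Au^\nu\ \ (u\downarrow0),\qquad
\inf_z\mathbb P\big(\kappa(\xi(X,z))\le u\big)\ge A'u^\nu\ \ (0<u\le1). \tag{4}
$$

Define

$$
\Delta_n=\left(\frac{\nu(\nu+1)\,\alpha(1-\alpha)}{2Ac_2^2}\cdot\frac{\log n}{n}\right)^{1/(\nu+2)}.
$$

**Theorem 6 (The Optimal Constant).** *Suppose the margins are strict linear, $\kappa$ is subadditive with $\kappa(0)=0$, and (4) holds. Take $n'=\lceil n/\log n\rceil$.*

(I) *For both $T$ and $\tilde T(x)$, the expected absolute service-level error is at most $(1+o(1))c_1\Delta_n$ uniformly over $\mathcal P(\kappa)$. It is $O(n^{-1/2}\log n)$ uniformly over $\mathcal P(0)$.*

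(II) *If a rule uses $(1+o(1))n$ observations and has $\operatorname{Err}(\cdot,0)\le n^{-1/2+o(1)}$, then $\operatorname{Err}(\cdot,\kappa)\ge(1-o(1))c_1\Delta_n$. The rule need not be marginally valid.*

**Example 1 (Hölder Bias).** Let $\kappa(t)=Lt^\beta$ with $0<\beta\le1$. Let $X$ have a continuous positive density $p$ on a closed cube in $\mathbb R^d$ with $x$ in its interior. Then $\nu=d/\beta$ and $A=p(x)v_dL^{-\nu}$, where $v_d$ is the volume of the unit ball.

For $d=\beta=1$, a ball with gap $\kappa$ across its diameter contains about $nA\kappa/2$ points. To first order, optimizing (1) means minimizing $\Delta+\kappa$ subject to $nAc_2^2\kappa\Delta^2\ge\frac13\log n$. The resulting bound is $c_1\{9\log n/(4Ac_2^2n)\}^{1/3}$.

Our guarantee is $(4\sigma^2/9)^{1/3}$ times this value, which is about $0.48$ at $\alpha=0.5$ and $0.34$ at $\alpha=0.9$. Here the untuned rule has less than half the error that (1) guarantees with perfect tuning. ♣

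## 6. Concluding Remarks

Local calibration does not require a pooling region to be chosen. Under strict linear margins, the best attainable conditional error is determined by equation (2). For regular context distributions, this error is compatible with distribution-free marginal coverage.

Three limits remain. For nonlinear margins, we prove the guarantees of Section 4 but no matching lower bound. The thresholds were chosen for short proofs, so the leading term may dominate only in large samples, and we have not tested the method numerically. Finally, the predictor and the metric are taken as given. Choosing them jointly with the calibration is a natural next problem.

## Appendix A. Notation and Proof of Theorem 1

For $M\in\mathbb R$, let $H_M$ equal $F^-$ on $(-\infty,M)$ and $F^+$ on $[M,\infty)$. This is a distribution function for the noise $s-b(X)$ that satisfies Assumption 2. It converges pointwise to $F^-$ as $M\to\infty$, and to $F^+$ as $M\to-\infty$.

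Under linear margins, put

$$
\langle u\rangle=\min(1,c_1|u|),\qquad c_3=c_2\min(1,c_1u_0),\qquad R=c_1/c_3\ge1.
$$

The map $\langle\cdot\rangle$ is subadditive, and

$$
|G_z(t)-\alpha|\le\langle t-b(z)\rangle,\qquad \underline h(u)\ge\langle u\rangle/R\quad(u\ge0). \tag{5}
$$

In particular, $\underline h(u)\ge c_3u$ on $[0,1/c_1]$.

**Proof of Theorem 1.** Write $s_i=G_{X_i}^{-1}(\zeta_i)$ with independent uniform variables $\zeta_i$. Let $V_k$ be the $r$th smallest of $\zeta_1,\dots,\zeta_k$. It has the stated Beta distribution. The assumptions give $Q^+(\zeta_i)-\kappa_k\le s_i-\theta\le Q^-(\zeta_i)+\kappa_k$ for $i\le k$. Hence

$$
Q^+(V_k)-\kappa_k\le T_k-\theta\le Q^-(V_k)+\kappa_k.
$$

Applying $F^-\le G_x(\theta+\cdot)\le F^+$ proves both bounds.

For sharpness of the upper bound, take $b(x)=0$ and $b=\kappa_k$ elsewhere. Use noise $H_{-M}$ at $x$ and $H_{M'}$ elsewhere. The service level is then $\mathbb EH_{-M}(\kappa_k+H_{M'}^{-1}(V_k))$. Let $M\to\infty$ and then $M'\to\infty$, using $\min(M',Q^-)\le H_{M'}^{-1}\le Q^-$ and bounded convergence. The lower bound is symmetric.

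Now suppose the margins are linear. If $0<u<Q^-(V_k)$ or $0<u<-Q^+(V_k)$, then $\underline h(u)\le|V_k-\alpha|$. By (5),

$$
\langle T_k-\theta\rangle\le\langle\kappa_k\rangle+R|V_k-\alpha|. \tag{6}
$$

The empirical distribution function $\hat F$ of $k$ independent uniform variables satisfies $\mathbb P(\sqrt k\sup_{v\in[0,1]}|\hat F(v)-v|>y)\le2e^{-2y^2}$ (Massart 1990). Since $\hat F(V_k)=r/k$ and $|r/k-\alpha|\le2/k$,

$$
\mathbb P\big(\sqrt k\,|V_k-\alpha|>2+y\big)\le2e^{-2y^2}\qquad(y>0). \tag{7}
$$

The last claim follows from (5)–(7). ∎

## Appendix B. Proofs for Section 4

Because $(1+1/j)^j\le e\le(1+1/j)^{j+1}$, the smallest unrounded value in $\mathcal G_j$ lies in $[ne^{-j},ne^{1-j}]$. Also, distinct grid points $\lceil y\rceil<\lceil y'\rceil$ differ by at least $\max(1,y/j-1)\ge y/(2j)$. This gives two facts.

- **(G1)** For every integer $k\in[ne^{1-j},n]$, the grid $\mathcal G_j$ has a point in $[kj/(j+1),k]$.
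- **(G2)** Every ring of level $j$ contains at least $ne^{-j}/(2j)$ observations.

We also use the identity

$$
\mathrm{kl}(a,p)=\int_a^p\frac{v-a}{v(1-v)}\,dv. \tag{8}
$$

Each lemma below has a mirror image, obtained by replacing $\mathbf 1\{s_i\le t\}$ by $\mathbf 1\{s_i>t\}$ and $\alpha$ by $1-\alpha$.

**Lemma 1 (Wrong Alarms).** *Suppose $G_{X_i}(t)\ge\alpha+\mu$ for all $i\le k$, where $\mu\ge0$. Then the probability that some system of size at most $k$ raises a low alarm at $t$ is at most $f(\mu)$.*

*Proof.* Fix such a system, with level $j$ and $m$ rings. Put $\eta=\exp(-ne^{-j}\mu^2/j)$, and let $W_l$ be the $l$th summand of $W^-_{\mathcal R}(t)$. The mean $p$ of $\hat p_l(t)$ is at least $\alpha+\mu$.

For $0\le a<\alpha$, Theorem 1 of Hoeffding (1963) gives $\mathbb P(\hat p_l(t)\le a)\le e^{-n_l\mathrm{kl}(a,p)}$. That theorem does not require identical distributions. By (8),

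$$
\mathrm{kl}(a,p)-\mathrm{kl}(a,\alpha)\ge4\int_\alpha^p(v-\alpha)\,dv\ge2\mu^2.
$$

Together with (G2), this yields $\mathbb P(W_l\ge v)\le\eta e^{-v}$ for all $v>0$. Integration gives $\mathbb E[e^{(1-1/j)W_l};W_l>0]\le j\eta$.

The rings are independent. Summing over the nonempty set of rings on which $W_l>0$,

$$
\mathbb E\big[e^{(1-1/j)W^-_{\mathcal R}(t)};\,W^-_{\mathcal R}(t)>0\big]\le(1+j\eta)^m-1\le\eta(1+j)^m.
$$

By Markov's inequality, the alarm has probability at most $\eta\delta_j\{(1+j)/(3j^3)\}^m\le\eta\delta_j(2j^2)^{-m}$.

There are at most $\binom{j^2}{m}$ systems with $m$ rings at level $j$. Their total contribution over $m\ge1$ is at most $\eta\delta_j(e^{1/2}-1)\le\eta\delta_j$. Summing over $j$ proves the lemma. ∎

**Lemma 2 (Missed Alarms).** *Suppose $G_{X_i}(t)\ge\alpha+\mu_l$ throughout ring $l$ of $\mathcal R$, where $\mu_l\ge0$. Define $I$ from these numbers as in Theorem 2. Then*

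$$
\mathbb P\big(W^+_{\mathcal R}(t)<\Lambda_{\mathcal R}\big)\le\exp\Big(-\big(\sqrt I-\sqrt{\Lambda_{\mathcal R}}\big)_+^2\Big).
$$

*Proof.* We may assume $I>\Lambda_{\mathcal R}$. By continuity of the bound, we may also assume $q_l:=\alpha+\mu_l<1$. Put

$$
\tau=\sqrt{\Lambda_{\mathcal R}/I},\qquad \gamma=(1-\tau)/\tau,\qquad \psi(w)=\log(1-\alpha+\alpha e^w).
$$

Define $w_l\ge0$ by $\psi'(w_l)=q_l$. We have

$$
\mathrm{kl}(p\vee\alpha,\alpha)=\sup_{w\ge0}\{wp-\psi(w)\}\ge\tau w_lp-\psi(\tau w_l).
$$

For $i$ in ring $l$, the hypothesis gives

$$
\mathbb Ee^{-(1-\tau)w_l\mathbf 1\{s_i\le t\}}\le1-q_l+q_le^{-(1-\tau)w_l}=e^{\psi(\tau w_l)-\psi(w_l)}.
$$

Combining these two inequalities,

$$
\mathbb Ee^{-\gamma W^+_{\mathcal R}(t)}\le\exp\Big(-\sum_ln_l\{\psi(w_l)-\psi(\tau w_l)/\tau\}\Big).
$$

Let $a_l=\psi'(\tau w_l)\in[\alpha,q_l]$. Direct substitution shows that the expression in braces equals $\mathrm{kl}(a_l,q_l)+\gamma\,\mathrm{kl}(a_l,\alpha)$. On $[\alpha,q_l]$ we have $v(1-v)\le v_l:=\min\{1/4,\sigma^2+\mu_l\}$. By (8), the expression is therefore at least

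$$
\frac{(q_l-a_l)^2+\gamma(a_l-\alpha)^2}{2v_l}\ge\frac{(1-\tau)\mu_l^2}{2v_l}.
$$

Markov's inequality now bounds the probability by $\exp\{\gamma\Lambda_{\mathcal R}-(1-\tau)I\}=\exp\{-(1-\tau)^2I\}$. ∎

**Proof of Theorem 2.** Put $t=\theta+u$. Assumptions 1 and 2 give $G_{X_i}(t)\ge\alpha+\mu_l\ge\alpha+\mu_m$ in ring $l$. By the two lemmas, outside an event of probability at most $\phi(u,\mathcal R)$,

$$
U_{k_m}\le\theta+u,\qquad L_k\le\theta+u\ \text{ for all }k\le k_m. \tag{9}
$$

Step $k_m$ of the algorithm then makes $T\le\theta+u$, and every later step preserves this inequality.

The mirror images of the lemmas give, with the same probability bound,

$$
L_{k_m}>\theta-u,\qquad U_k>\theta-u\ \text{ for all }k\le k_m. \tag{10}
$$

Step $k_m$ then makes $T>\theta-u$, and later steps preserve this as well.

Finally, $G_x(T)\le\alpha+\bar h(u)+\mathbf 1\{T>\theta+u\}$ and $G_x(T)\ge\alpha-\bar h(u)-\mathbf 1\{T\le\theta-u\}$. Taking expectations completes the proof. ∎

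**Proof of Corollary 1.** Given a feasible pair $(k,\Delta)$, put $j=j_k$ and $u=\Delta+\kappa_k$. Use the single ring supplied by (G1). Then

$$
I\ge\frac{2j}{j+1}\,k\,\underline h(\Delta)^2\ge\frac{4j}{j-1}\log(3j^5/\delta)=4\Lambda_{\mathcal R}.
$$

Hence $\phi(u,\mathcal R)\le\delta(\pi^2/6-1)+\delta/96\le\delta$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 2

For the default budgets,

$$
\int_0^\infty f(\mu)\,d\mu\le\frac{\sqrt\pi}{2\sqrt n}\sum_{j\ge2}j^{-3/2}\le\frac2{\sqrt n}. \tag{11}
$$

**Proof of Theorem 3.** Fix an integer $m\ge4/\varepsilon$ and a large constant $C_0$. Put $\Delta=\max(\Delta_*,C_0/\sqrt n)$. If $\Delta>1/C_0$, then (3) is trivial for $C\ge C_0^2$. So assume $\Delta\le1/C_0$.

Let $\lambda=\log(n\Delta^2)\ge2\log C_0$. In this proof, $o(1)$ tends to zero as $C_0\to\infty$, uniformly in $n$, $\kappa$ and the contexts. Since $\Delta\ge\Delta_*$,

$$
c_2^2\sum_i(\Delta-\kappa_i)_+^2\ge\sigma^2\lambda.
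$$

*Step 1: Choosing the rings.* Take $j=2+\lfloor\lambda\rfloor$. This is an admissible level, and $ne^{1-j}\le\Delta^{-2}$. For $l=1,\dots,m$, let $M_l=\#\{i:\kappa_i\le l\Delta/m\}$.

Set $k_l=0$ if $M_l<\Delta^{-2}$. Otherwise let $k_l$ be the largest point of $\mathcal G_j$ not exceeding $M_l$. By (G1), $k_l\ge\frac{j}{j+1}M_l-\Delta^{-2}$.

Put $d_l=\Delta-(l-1)\Delta/m$, so that $d_{m+1}=0$. Summation by parts gives

$$
\begin{aligned}
S:=\sum_l(k_l-k_{l-1})d_l^2&=\sum_lk_l(d_l^2-d_{l+1}^2)
\ge\frac j{j+1}\sum_lM_l(d_l^2-d_{l+1}^2)-1\\
&\ge\frac j{j+1}\sum_i(\Delta-\kappa_i)_+^2-1\ge(1-o(1))\frac{\sigma^2\lambda}{c_2^2}.
\end{aligned}
$$

For the second inequality, note that an observation first counted in $M_l$ contributes $d_l^2\ge(\Delta-\kappa_i)^2$.

Since $S>0$, some ring is nonempty. Let $\mathcal R$ consist of the nonempty rings, keeping their labels. It has at most $m$ rings, so $\Lambda_{\mathcal R}\le(1+o(1))\lambda/2$. All its observations have $\kappa_i\le\Delta$.

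*Step 2: Missed alarms.* Let $y_1=1+1/m$. Consider $u=(y+1/m)\Delta\le1/c_1$ with $y\ge y_1$. In ring $l$ we have $u-\kappa_{k_l}\ge yd_l$.

The quantity $I$ increases in each $\mu_l$, and $2\Delta\le u_0$ for large $C_0$. Therefore

$$
I\ge\frac{c_2^2y_1^2S}{2(\sigma^2+2c_2\Delta)}\ge(1-o(1))\frac{y_1^2\lambda}{2},
\qquad
I\ge2c_3^2y^2S\ge c_4y^2\lambda,
$$

where $c_4=c_3^2\sigma^2/c_2^2$.

Since $y_1>1$, the first bound makes the second term of $\phi(u,\mathcal R)$ uniformly $o(1)$. For $y\ge2/\sqrt{c_4}$, the second bound and $\Lambda_{\mathcal R}\le\lambda$ make that term at most $e^{-c_4\lambda y^2/4}$. Its integral over $u\in[u_1,1/c_1]$, where $u_1=(1+2/m)\Delta$, is therefore $o(1)\Delta$.

*Step 3: Integration.* The first term of $\phi(u,\mathcal R)$ is at most $f(c_3(u-\Delta))$. Let $Z\in[0,1]$ be any random variable with $\mathbb P(Z>c_1u)\le2\phi(u,\mathcal R)$ for $u\in[u_1,1/c_1]$. By (11),

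$$
\mathbb EZ\le c_1u_1+2c_1\int_{u_1}^{1/c_1}\phi(u,\mathcal R)\,du\le\Big(1+\frac2m+o(1)\Big)c_1\Delta+\frac{4R}{\sqrt n}. \tag{12}
$$

For large $C_0$, this is at most the right side of (3), because $\Delta\le\Delta_*+C_0/\sqrt n$. By Theorem 2, we may take $Z=|G_x(T)-\alpha|$. ∎

**Proof of Corollary 2.** Let $\kappa_{k_m}<u<1-\alpha$, and choose $t$ with $G_x(t)=\alpha+u$. Then $G_{X_i}(t)\ge\alpha+u-\kappa_i$, and $G_x(T)>\alpha+u$ implies $T>t$. The proof of Theorem 2 bounds the probability of this event by $\phi(u,\mathcal R)$, computed with $\underline h(v)=v$. For $u\ge1-\alpha$ the event is empty.

The lower tail is symmetric. Now apply (12) with $c_1=c_2=u_0=1$. ∎

## Appendix D. Proof of Theorem 4

Fix $a\in(0,1)$ with $a^4\ge1-\varepsilon/2$ and $c:=c_2/a<c_1$. Write $\Delta=\Delta_*$, and let $C_0$ be large. We may assume

$$
C_0K^{1/(1-a)}n^{-1/2}\le\Delta\le1/C_0,\qquad \operatorname{Err}(T,\kappa)\le c_1\Delta, \tag{13}
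$$

since otherwise the claim holds with a large enough constant. Below, the constants $C$ do not depend on $C_0$.

*Step 1: The signed error controls the absolute error.* Take any model in $\mathcal P(\kappa)$, and replace its noise at $x$ by $H_M$. The new model is in $\mathcal P(\kappa)$, and the distribution of the data is unchanged. The same is true if the replacement is made on a whole ball around $x$ that contains no $X_i$. Letting $M\to\pm\infty$ gives

$$
|\mathbb EF^\pm(T-\theta)-\alpha|\le\operatorname{Err}(T,\kappa). \tag{14}
$$

For every $u$,

$$
F^+(u)-F^-(u)\ge\min\big\{(c_1-c_2)|u|,\ \min(\alpha,1-\alpha)-c_2u_0\big\}.
$$

Since the margins are strict, it follows that

$$
\mathbb E\min(1,|T-\theta|)\le C\operatorname{Err}(T,\kappa). \tag{15}
$$

The same argument applies to $\mathcal P(0)$.

*Step 2: A family of models.* Let $\psi$ be as in Lemma 2, and put

$$
w(z)=\frac{ac_2}{\sigma^2}\big(\Delta-\kappa(\xi(z,x))\big)_+.
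$$

For $\tau\in[0,1]$, let $P_\tau$ be the model in which the score at context $z$ has density

$$
c\,\exp\big\{\tau w(z)\mathbf 1\{s\le0\}-\psi(\tau w(z))\big\},\qquad s\in[-\alpha/c,\,(1-\alpha)/c].
$$

For large $C_0$, this density lies in $[c_2,c_1]$ on its support, so Assumption 2 holds. Its $\alpha$-quantile is

$$
b_\tau(z)=-\frac{\sigma^2}{c}\big(1-e^{-\tau w(z)}\big).
$$

Monotonicity and subadditivity of $\kappa$ give

$$
|b_\tau(z)-b_\tau(z')|\le|\kappa(\xi(z,x))-\kappa(\xi(z',x))|\le\kappa(\xi(z,z')).
$$

Thus $P_\tau\in\mathcal P(\kappa)$ and $P_0\in\mathcal P(0)$. Moreover, $|b_1(x)|\le\Delta$, and $-b_a(x)=a^3\Delta(1+O(\Delta))\ge a^4\Delta$.

*Step 3: Interpolation between $P_0$ and $P_1$.* Let $g=\min(1,|T|)$. By (13) and (15),

$$
\mathbb E_0g\le CKn^{-1/2},\qquad \mathbb E_1g\le C\Delta.
$$

Let $\mathcal L_\tau$ be the likelihood ratio of the sample under $P_\tau$ with respect to $P_0$. Then $\mathcal L_a=e^D\mathcal L_1^a$, where

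$$
D=\sum_i\big\{a\psi(w(X_i))-\psi(aw(X_i))\big\}.
$$

Since $\psi''(0)=\sigma^2$, we have $\psi''\le\sigma^2/a$ on $[0,w(x)]$ for large $C_0$. Using $\psi(0)=0$, equation (2), and $n\Delta^2\ge e$,

$$
D\le\frac{a^2(1-a)}2\cdot\frac{c_2^2}{\sigma^2}\sum_i(\Delta-\kappa_i)_+^2\le\frac{a(1-a)}2\log(2n\Delta^2). \tag{16}
$$

Hölder's inequality and (13) now give

$$
\begin{aligned}
\mathbb E_ag=e^D\,\mathbb E_0[g\mathcal L_1^a]&\le e^D(\mathbb E_0g)^{1-a}(\mathbb E_1g)^a\\
&\le C\Delta K^{1-a}(\sqrt n\Delta)^{-(1-a)^2}\le C\Delta\,C_0^{-(1-a)^2}.
\end{aligned} \tag{17}
$$

*Step 4: The error under $P_a$.* The function $F^+$ is $c_1$-Lipschitz and takes values in $[0,1]$. By (14) and (17),

$$
\operatorname{Err}(T,\kappa)\ge F^+(-b_a(x))-\alpha-\max(1,c_1)\,\mathbb E_ag\ge c_1a^4\Delta-C\Delta\,C_0^{-(1-a)^2}.
$$

For large $C_0$, this is at least $(1-\varepsilon)c_1\Delta$. ∎

## Appendix E. Proofs of Theorems 5 and 6

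**Proof of Theorem 5(I).** Condition on the calibration data, so that the functions $T^{(N)}$ are fixed. Add the new pair to the hold-out sample. Let $Q_N$ be the $r'$th smallest of the $n'+1$ residuals of $T^{(N)}$. Let $N^\dagger$ be the smallest minimizer of $N^{-1/2}+|Q_N|$.

These quantities are symmetric in the $n'+1$ exchangeable pairs. Hence the new score is at most $T^{(N^\dagger)}(X)+Q_{N^\dagger}$ with probability at least $r'/(n'+1)\ge\alpha$.

For every $N$ we have $e^N_{(r'-1)}\le Q_N\le e^N_{(r')}$. It follows that $(N^\dagger)^{-1/2}+|Q_{N^\dagger}|\le B$, and therefore $\tilde T(X)\ge T^{(N^\dagger)}(X)+Q_{N^\dagger}$. ∎

**Proof of Theorem 5(II).** Use the uniform variables of Appendix A, and let $V_N(z)$ be the order statistic associated with $T_N(z)$. By construction, at every context,

$$
\min\Big\{T_N,\min_{k\le N}U_k\Big\}\le T^{(N)}\le\max\Big\{T_N,\max_{k\le N}L_k\Big\}. \tag{18}
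$$

*Step 1: All candidates at $x$.* As in Appendix C, the claim is trivial unless $\Delta\le1/C_0$. Take $\mathcal R$ and $u\ge u_1$ from that proof, and suppose (9) and (10) hold.

If $N$ is at least the size of $\mathcal R$, then $|T^{(N)}(x)-\theta|\le u$. Otherwise $\kappa_N\le u$, and (18) gives $|T^{(N)}(x)-\theta|\le\max\{u,|T_N(x)-\theta|\}$. By (6), in both cases,

$$
Z:=\max_N\Big(\langle T^{(N)}(x)-\theta\rangle-R|V_N(x)-\alpha|\Big)_+\le c_1u.
$$

Thus (12) applies, and $\mathbb EZ$ is at most the right side of (3).

Let $\Gamma=1+\max_N\sqrt N\,|V_N(x)-\alpha|$. The index $N$ that attains $\tilde T(x)$ satisfies $N^{-1/2}\le\min(1,B)\le C\langle B\rangle$. Hence

$$
|G_x(\tilde T(x))-\alpha|\le Z+C\,\Gamma\langle B\rangle. \tag{19}
$$

There are at most $1+\log_2n$ candidates. By (7) and a union bound,

$$
\|\Gamma\|_2\le C\sqrt{\log\log n},\qquad \mathbb E\big(\Gamma-C\sqrt{\log n}\big)_+\le C/n. \tag{20}
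$$

*Step 2: The average error of one candidate.* Fix an $N$ that attains $\rho$. It depends only on the calibration contexts. At a context $z$, define

$$
\Phi(z)=\Big\langle\Big(\max_{k\le N}\max\{L_k(z)-b(z),\ b(z)-U_k(z)\}-\kappa_N(z)\Big)_+\Big\rangle.
$$

Lemma 1 and its mirror image give $\mathbb P(\Phi(z)>c_1v)\le2f(c_3v)$ for $0<v\le1/c_1$. By (11), $\mathbb E\Phi(z)\le4R/\sqrt n$. From (6) and (18),

$$
\bar e:=\mathbb E_X\langle T^{(N)}(X)-b(X)\rangle\le C\rho+R\bar V+\bar\Phi,
$$

where $\bar V=\mathbb E_X|V_N(X)-\alpha|$ and $\bar\Phi=\mathbb E_X\Phi(X)\in[0,1]$. By (7) and Jensen's inequality, $\|\bar V\|_2\le CN^{-1/2}\le C\rho$. Also $\mathbb E\bar\Phi\le4R/\sqrt n$.

*Step 3: The size of the shift.* For $u\ge0$ and $d\in\mathbb R$,

$$
G_z(b(z)+d+u)-\alpha\ge\langle u\rangle/R-2\langle d\rangle.
$$

If $d+u\ge0$, this follows from (5) and subadditivity. If $d+u<0$, the left side is at least $-\langle d\rangle$, and $\langle u\rangle\le\langle d\rangle$.

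Let $H$ be the distribution function of $s-T^{(N)}(X)$ given the calibration data. Averaging the last inequality and its mirror image over $X$ gives

$$
H(u)\ge\alpha+\langle u\rangle/R-2\bar e,\qquad H(-u)\le\alpha-\langle u\rangle/R+2\bar e.
$$

It follows that $\langle H^{-1}(v)\rangle\le R(|v-\alpha|+2\bar e)$ for all $v\in(0,1)$.

Represent the hold-out residuals as $H^{-1}$ applied to independent uniform variables. Let $V'$ be the larger distance from $\alpha$ of their order statistics of ranks $r'-1$ and $r'$. As in (7), $\|V'\|_2\le C/\sqrt{n'}$. The definition of $B$ now gives

$$
\langle B\rangle\le C\big(\rho+\bar V+V'+\bar\Phi\big).
$$

Multiply by $\Gamma$ and take expectations. Use Cauchy–Schwarz and the first part of (20) for the first three terms, and the second part of (20) for $\bar\Phi$. This yields

$$
\mathbb E[\Gamma\langle B\rangle]\le C\sqrt{\log\log n}\,\big(\rho+1/\sqrt{n'}\big)+C\sqrt{(\log n)/n}.
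$$

Substitution into (19) completes the proof. ∎

**Proof of Theorem 6.** Let $\Sigma(u)=\sum_i(u-\kappa_i)_+^2$. Before sorting, this is a sum of i.i.d. terms in $[0,u^2]$. By (4), as $u\downarrow0$,

$$
\mathbb E\Sigma(u)\sim\frac{2nAu^{\nu+2}}{(\nu+1)(\nu+2)},\qquad \operatorname{Var}\Sigma(u)\le u^2\,\mathbb E\Sigma(u).
$$

Since $\log(n\Delta_n^2)\sim\frac{\nu}{\nu+2}\log n$, for each fixed $y>0$ we have

$$
c_2^2\,\mathbb E\Sigma(y\Delta_n)\sim y^{\nu+2}\sigma^2\log(n\Delta_n^2).
$$

By Chebyshev's inequality, any fixed relative deviation of $\Sigma(y\Delta_n)$ from its mean has probability $O(\Delta_n^2)$.

(I) It follows that $\mathbb P(\Delta_*>(1+\varepsilon)\Delta_n)=O(\Delta_n^2)$.

By the second part of (4), $\min(1,\kappa_N(z))$ is stochastically at most $(W/A')^{1/\nu}$, where $W\sim\mathrm{Beta}(N,n+1-N)$. For an integer $p\ge1/\nu$, we have $\mathbb EW^p\le((N+p)/n)^p$. Hence $\mathbb E\min(1,\kappa_N(z))=O((N/n)^{1/\nu})$ uniformly in $z$.

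Choosing $N\asymp n^{2/(\nu+2)}$ gives $\mathbb E\rho=O(n^{-1/(\nu+2)})$, so $\sqrt{\log\log n}\;\mathbb E\rho=o(\Delta_n)$. Now average Theorems 3 and 5 over the contexts, bound the error by one on the exceptional event, and let $\varepsilon\downarrow0$.

For $\mathcal P(0)$, both $\Delta_*$ and $\rho$ are $O(n^{-1/2})$, and the same theorems give the second claim.

(II) Changing the sample size by a factor $1+o(1)$ changes $\Delta_n$ by a factor $1+o(1)$, so we may assume the rule uses $n$ observations. Repeat Appendix D with random contexts, $\Delta=\Delta_n$, and $K=n^{o(1)}$.

The bounds on $\Delta$ in (13) hold for large $n$. Step 1 applies because (4) implies $\mathbb P(X=x)=0$. Step 2 is unchanged.

In Step 3, $D$ is now random. The first inequality in (16) still holds. Because $a<1$, the second holds outside an event of probability $O(\Delta_n^2)$ that depends only on the contexts. Since $g\le1$, this adds $O(\Delta_n^2)$ to (17).

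Step 4 then gives $\operatorname{Err}(T,\kappa)\ge(1-\varepsilon)c_1\Delta_n-O(\Delta_n^2)$ for every $\varepsilon\in(0,1)$. ∎
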